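\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newcommand{\e}{\varepsilon}
\newcommand{\dl}{\delta}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\rr}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\CM}{\mathcal M}
\newcommand{\CP}{\mathcal P}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\renewcommand{\phi}{\varphi}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{const}[thm]{Construction}
\newtheorem{rem}[thm]{Remark}

\title{\bf A Short Proof of the Large Deviations Principle for Regret Minimizing Stochastic Approximation Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
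\maketitle

\begin{abstract}
Qian and Krishnamurthy stated a sample path large deviations principle for stochastic approximation algorithms driven by state-dependent noise on a finite set. We give a short proof that compares the probabilities of individual noise sequences. A single estimate gives the upper bound and, applied to a tilted chain, also the law of large numbers behind the lower bound. The statement as printed needs two corrections, and we show by counterexamples that neither can be omitted. An algebraic constraint must be removed from the rate function, and the lower bound needs a condition on the zeros of the transition matrix. The regret minimizing algorithm satisfies this condition.
\end{abstract}

\section{Introduction}
The recursion studied here comes from regret minimization in repeated non-cooperative games \cite{NKY13,QK24}. In period $n$ an agent plays an action $\Phi_n\in\CM=\{1,\dots,m\}$, while its neighbors and non-neighbors play $\Psi_n\in\CM^2$. The agent stores its discounted local and global regrets in a vector $X_n$. It updates them, and switches from action $a$ to action $a'\ne a$, according to
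\begin{equation}\label{regret}
X_{n+1}=X_n+\e\,(u(\Phi_n,\Psi_n)-X_n),\qquad
\rho^1_x(a,a')=(1-\kappa)\min\Big\{\frac{x(a,a')^+}{\xi},\frac1m\Big\}+\frac{\kappa}{m}.
\end{equation}
Here $u$ is the one-period regret, $x(a,a')$ is the total regret for playing $a$ instead of $a'$, and $\kappa\in(0,1)$ and $\xi>0$ are constants. The question is how unlikely it is, for a small step size $\e$, that the regrets follow a prescribed path.

As in \cite{QK24}, we treat a more general algorithm. Put $S=\CM\times\CM^2$ and $Z_n=(\Phi_n,\Psi_n)$. Let $p_x=\rho^1_x\otimes\rho^2$ be the product of a transition matrix $\rho^1_x$ on $\CM$, which depends on $x\in\rr^d$, and a transition matrix $\rho^2$ on $\CM^2$. Starting from $(X_0,Z_0)=(x_0,z_0)$, let
\begin{equation}\label{sa}
X_{n+1}=X_n+\e\,U(X_n,Z_n),\qquad
\PP(Z_{n+1}=j\mid Z_0,\dots,Z_n)=p_{X_n}(Z_n,j).
\end{equation}
The main result of Qian and Krishnamurthy \cite[Theorem 6]{QK24} is a large deviations principle for \eqref{sa}. Read literally it is false. Theorem~\ref{thm:main} below is the corrected statement, and Remark~\ref{rem:corr} lists the changes. We keep the rest of its generality: $p_x$ is only continuous in $x$ and may have zero entries, and $U$ satisfies no nondegeneracy condition.

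\medskip\noindent{\bf Context.}
Large deviations for stochastic approximation go back to Kushner \cite{Ku84}. Dupuis \cite{Du88} treated state-dependent noise through a limiting Hamiltonian, and Kifer \cite{Ki09} studied fully coupled averaging, including difference equations. The argument in \cite{QK24} follows the weak convergence method of \cite{DE97}. It uses a stochastic control representation, piecewise linear approximation of paths, regularity of the local rate function, and controls built on time blocks together with an ergodic theorem. Hult, Lindhe, Nyquist and Wu \cite{HLNW25} carry out such a program for decreasing step sizes and general noise spaces.

The closest proofs to ours concern a fast finite-state chain in continuous time. Faggionato, Gabrielli and Ribezzi Crivellari \cite{FGR10} work on a compact space of time-dependent occupation densities, which determine the slow path. They assume $C^1$ rates, analyze the Donsker--Varadhan variational problem, and derive an averaging theorem from the large deviations of homogeneous chains. Budhiraja, Dupuis and Ganguly \cite{BDG18} also allow a small diffusion. They use control representations, and they avoid regularity of the local rate function by perturbing the control instead of smoothing the path.

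We borrow the compact space from \cite{FGR10} and the perturbation of the control from \cite{BDG18}. The other ingredients also have precedents. Recording transitions instead of states is the method of types for Markov chains \cite{Na85,Vi13}, and time-dependent empirical flows appear in \cite{BCFG18}. Mixing with a stationary law to gain irreducibility is as in \cite[Lemma 8.6.3]{DE97} and \cite[Lemma 10]{QK24}. Obtaining concentration of a tilted law from an upper bound is familiar from the G\"artner--Ellis theorem \cite[Section 2.3]{DZ98}.

The contribution is a combination of these ideas in which the technical steps above are not needed. The log-probability of a noise sequence is exactly an $L^2$ pairing of its transitions with the logarithm of its transition matrices. The first factor converges weakly and the second strongly, so state dependence and merely measurable time dependence cause no extra work. We use no control representation, time blocks, ergodic or martingale theorem, or earlier large deviations result. Apart from elementary facts, we quote only a measurable selection theorem, which puts the rate function in integral form.

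Section~\ref{sec:main} contains the assumptions, the basic construction and the theorem. The upper bound is proved in Section~\ref{sec:up} and the lower bound in Section~\ref{sec:low}. The two counterexamples are in the Appendix.

\section{Preliminaries and main results}\label{sec:main}
Fix $T>0$. As in \cite{QK24}, $N=T/\e$ is an integer and $t_n=n\e$. Let $C_{x_0}$ be the space of continuous paths $[0,T]\to\rr^d$ that start at $x_0$, with the uniform distance. Let $X^\e\in C_{x_0}$ be the piecewise linear path with $X^\e(t_n)=X_n$. We write $\CP(\cdot)$ for the probability measures on a finite set and $R(\cdot\|\cdot)$ for relative entropy. The marginals of $\ga\in\CP(S\times S)$ are $[\ga]_1$ and $[\ga]_2$. For $\mu\in\CP(S)$ and a transition matrix $k$, put $(\mu\otimes k)(i,j)=\mu(i)k(i,j)$. Functions of matrices act entrywise, $0\log0=0$, and $\inf\emptyset=\infty$.

\begin{defn}
A \emph{rate function} is a map $I:C_{x_0}\to[0,\infty]$ with compact level sets $\{I\le c\}$, $c<\infty$. The family $\{X^\e\}$ satisfies the \emph{large deviations principle} with speed $\e^{-1}$ and rate function $I$ if, for all closed $F$ and open $G$,
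\[
\limsup_{\e\to0}\e\log\PP(X^\e\in F)\le-\inf_F I,\qquad
\liminf_{\e\to0}\e\log\PP(X^\e\in G)\ge-\inf_G I .
\]
\end{defn}

This is equivalent to the Laplace principle \cite[Section 1.2]{DE97}. The first two assumptions below are those of \cite{QK24}.
\begin{itemize}
\item[(A1)] $\|U\|\le M$, and $U(\cdot,i)$ is $K$-Lipschitz for each $i\in S$.
\item[(A2)] The map $x\mapsto\rho^1_x$ is continuous, and $\rho^2$ and all the $\rho^1_x$ are irreducible and aperiodic.
\item[(A3)] The set of zero entries of $\rho^1_x$ does not depend on $x$.
\end{itemize}

\begin{rem}
Under (A2), all large powers of $\rho^1_x$ and $\rho^2$ are positive. Hence $p_x$ is irreducible and continuous in $x$, and this is all we use of (A2). The piecewise constant interpolation of \cite{QK24} is within $M\e$ of $X^\e$; we take the linear one so that the paths lie in $C_{x_0}$. A random $Z_0$ is covered by conditioning on its finitely many values.
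\end{rem}

\begin{const}\label{const}
\emph{Flows.} A \emph{flow} is a measurable map $q:[0,T]\to\CP(S\times S)$, defined up to null sets. The set $\Ga$ of flows is closed, bounded and convex in the separable Hilbert space $L^2([0,T];\rr^{S\times S})$. We give it the weak topology, in which it is compact and metrizable. With $\ip{q}{f}=\int_0^T\sum_{i,j}q_t(i,j)f_t(i,j)\,dt$, we have
\begin{equation}\label{ws}
q^n\to q\text{ in }\Ga\ \text{ and }\ \|f^n-f\|_{L^2}\to0
\quad\Longrightarrow\quad \ip{q^n}{f^n}\to\ip{q}{f}.
\end{equation}
A flow is \emph{balanced} if $[q_t]_1=[q_t]_2$ for a.e.\ $t$. The balanced flows form a closed set. Put $b(x,\ga)=\sum_i[\ga]_1(i)U(x,i)$. By (A1), each flow $q$ determines a unique path $x^q$ with
\[
x^q(t)=x_0+\int_0^t b(x^q(s),q_s)\,ds .
\]

\emph{Kernels.} A \emph{kernel} is a measurable map $k$ from $[0,T]$ to the transition matrices on $S$. Let $k^\e$ be the kernel obtained by averaging $k$ over each interval $[t_n,t_{n+1})$. Then $k^\e\to k$ in $L^2$, because averaging is a contraction and converges on continuous functions. A flow $q$ gives two kernels. One is $p_{x^q}:t\mapsto p_{x^q(t)}$. The other is $\hat q_t(i,j)=q_t(i,j)/[q_t]_1(i)$, with a uniform row where $[q_t]_1(i)=0$. For balanced $q$, define
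\begin{equation}\label{H}
H(q|k)=\int_0^T R\big(q_t\,\|\,[q_t]_1\otimes k_t\big)\,dt=\ip{q}{\log\hat q}-\ip{q}{\log k}\in[0,\infty].
\end{equation}
The term $\ip{q}{\log\hat q}$ lies in $[-T\log|S|,0]$. For unbalanced $q$, put $H(q|k)=\infty$.

\emph{Words.} A \emph{word} is a sequence $w=(z_0,\dots,z_N)$ in $S$ with the given first letter $z_0$. It determines $\e=T/N$ and, through the recursion in \eqref{sa}, an interpolated path $X^w$. Define a flow $q^w$ and a kernel $p^w$ by
\[
q^w_t=\text{the point mass at }(z_n,z_{n+1}),\qquad p^w_t=p_{X^w(t_n)},\qquad t\in[t_n,t_{n+1}).
\]
For each $N$, let $P$ be the law of $(Z_0,\dots,Z_N)$. For a kernel $k$, let $Q_k$ be the law of the Markov chain that starts at $z_0$ and uses the matrix $k^\e_{t_n}$ at step $n$. Both laws are products of transition probabilities, so
\begin{equation}\label{lik}
\e\log P(w)=\ip{q^w}{\log p^w},\qquad \e\log Q_k(w)=\ip{q^w}{\log k^\e}.
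\end{equation}

We write $w\to q$ for a sequence of words with $N\to\infty$ and $q^w\to q$. A property holds \emph{for all words near $q$} if there are $N_0$ and an open set $V\ni q$ such that it holds whenever $N\ge N_0$ and $q^w\in V$. Since $\Ga$ is metrizable, this is the same as holding eventually along every sequence $w\to q$.
\end{const}

\begin{prop}\label{prop:cont}
The map $q\mapsto x^q$ is continuous from $\Ga$ to $C_{x_0}$. If $w\to q$, then $q$ is balanced, and $X^w\to x^q$ and $p^w\to p_{x^q}$ uniformly.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:cont}]
Let $q^n\to q$ and put $h_n(t)=\int_0^t[b(x^q(s),q^n_s)-b(x^q(s),q_s)]\,ds$. Weak convergence gives $h_n\to0$ pointwise, hence uniformly, since the $h_n$ are $2M$-Lipschitz. By Gronwall's inequality, $\|x^{q^n}-x^q\|_\infty\le e^{KT}\|h_n\|_\infty\to0$.

On $(t_n,t_{n+1})$ the derivative of $X^w$ is $b(X^w(t_n),q^w_t)$, which is within $KM\e$ of $b(X^w(t),q^w_t)$. By Gronwall's inequality again, $\|X^w-x^{q^w}\|_\infty\le KMTe^{KT}\e$. So $w\to q$ implies $X^w\to x^q$, and then $p^w\to p_{x^q}$ because $p$ is uniformly continuous on bounded sets. Finally, by telescoping,
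\[
\int_0^{t_n}\big([q^w_s]_1-[q^w_s]_2\big)\,ds=\e\,(\mathbf 1_{z_0}-\mathbf 1_{z_n}).
\]
In the limit, $\int_0^t([q_s]_1-[q_s]_2)\,ds=0$ for every $t$, so $q$ is balanced.
\end{proof}

Define the local rate function
\begin{equation}\label{L}
L(x,\beta)=\inf\Big\{R(\ga\,\|\,\mu\otimes p_x):\ \ga\in\CP(S\times S),\ [\ga]_1=[\ga]_2=\mu,\ \sum_i\mu(i)U(x,i)=\beta\Big\},
\end{equation}
and for $\phi\in C_{x_0}$ put
\begin{equation}\label{I}
I(\phi)=\begin{cases}\displaystyle\int_0^T L(\phi(t),\dot\phi(t))\,dt&\text{if $\phi$ is absolutely continuous},\\ \infty&\text{otherwise}.\end{cases}
\end{equation}

\begin{prop}\label{prop:I}
Let $J(q)=H(q|p_{x^q})$. Then $I(\phi)=\inf\{J(q):x^q=\phi\}$, and the infimum is attained when it is finite.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:I}]
We use the following selection theorem \cite[Proposition 7.33]{BS78}. If $Y$ is metrizable, $Y'$ is compact and metrizable, and $g:Y\times Y'\to[0,\infty]$ is lower semicontinuous, then $y\mapsto\min_{y'}g(y,y')$ is lower semicontinuous and a minimizer can be chosen as a Borel function of $y$.

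Let $g((x,\beta),\ga)=R(\ga\|[\ga]_1\otimes p_x)$ on the closed set where $[\ga]_1=[\ga]_2$ and $b(x,\ga)=\beta$, and let $g=\infty$ elsewhere. Relative entropy is jointly lower semicontinuous, so $L=\min_\ga g$ is Borel and there is a Borel minimizer $\ga(x,\beta)$. If $x^q=\phi$, then $J(q)\ge I(\phi)$ by \eqref{H} and \eqref{L}. If $I(\phi)<\infty$, then $q_t=\ga(\phi(t),\dot\phi(t))$ is a balanced flow with $x^q=\phi$ and $J(q)=I(\phi)$.
\end{proof}

\noindent{\bf Main Result.}
Call $\phi\in C_{x_0}$ \emph{regular} if the set of zero entries of $p_{\phi(t)}$ does not depend on $t$.

\begin{thm}\label{thm:main}
Assume (A1) and (A2), and let $I$ be given by \eqref{I}.
\begin{itemize}
\item[(a)] $I$ is a rate function, and $\limsup_{\e\to0}\e\log\PP(X^\e\in F)\le-\inf_FI$ for every closed $F\subset C_{x_0}$.
\item[(b)] $\liminf_{\e\to0}\e\log\PP(X^\e\in G)\ge-I(\phi)$ for every open $G\subset C_{x_0}$ and every regular $\phi\in G$.
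\end{itemize}
If (A3) also holds, then every path is regular, so $\{X^\e\}$ satisfies the large deviations principle with speed $\e^{-1}$ and rate function $I$.
\end{thm}

\begin{rem}\label{rem:corr}
Theorem~\ref{thm:main} differs from \cite[Theorem 6]{QK24} in two ways.

(i) The definition of $L$ in \cite{QK24} adds to \eqref{L} the algebraic constraint $\mu(i)=\sum_jp_x(i,j)\mu(j)$. With this constraint, or with its transpose $\mu=\mu p_x$, the upper bound fails for the simple random walk (Appendix A). The unconstrained formula \eqref{L} agrees with \cite[(2.3)]{HLNW25}.

(ii) Assumption (A3) is absent from \cite{QK24}. Under (A1) and (A2) alone there may be no large deviations principle with \emph{any} rate function (Appendix B). Conditions that fix the set of possible transitions also appear in \cite[Assumption 2.3]{BDG18} and \cite[(A.4)]{HLNW25}.
\end{rem}

\subsection*{Example. Regret minimization}
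In \eqref{regret} the off-diagonal entries of $\rho^1_x$ lie in $[\kappa/m,1/m]$, so the diagonal entries are at least $1/m$. Thus (A3) holds, and so does (A2) when $\rho^2$ is irreducible and aperiodic. For $\e\le1$ the iterates stay in the convex hull $D$ of $x_0$ and $u(S)$, as do the paths $x^q$. Replacing $x$ by its projection onto $D$ in $U(x,i)=u(i)-x$ changes neither, and gives (A1). Hence the regret minimizing algorithm satisfies the full large deviations principle.

\section{Large deviations upper bound}\label{sec:up}
The idea is to bound the probability of each word near a given flow by $e^{-c/\e}$ times its probability under another law, and then to sum over words.

\begin{prop}\label{prop:up}
Under (A1) and (A2), $I$ is a rate function, and for every closed $F\subset C_{x_0}$,
\[
\limsup_{\e\to0}\e\log\PP(X^\e\in F)\le-\inf_FI .
\]
\end{prop}

For every balanced flow $q$ and every kernel $k$,
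\begin{equation}\label{dual}
H(q|k)=\sup_{r,\dl}\ip{q}{\log\frac{r}{k+\dl}},
\end{equation}
where $\dl>0$ and $r$ ranges over the kernels whose entries are bounded away from zero. Indeed, $H(q|r)\ge0$ says that $\ip{q}{\log r}\le\ip{q}{\log\hat q}$, so no term of the supremum exceeds $H(q|k)$. Conversely, for $\dl<1$ the term with $r=(1-\dl)\hat q+\dl/|S|$ is at least
\[
T\log(1-\dl)+\ip{q}{\log\hat q}-\ip{q}{\log(k+\dl)},
\]
which tends to $H(q|k)$ as $\dl\downarrow0$ by monotone convergence.

The next estimate is used for both bounds.

\begin{lem}\label{lem:key}
Let $q\in\Ga$. Let either $\tilde P=P$ and $k=p_{x^q}$, or $\tilde P=Q_k$ for an arbitrary kernel $k$. For every real $c<H(q|k)$ there is an open set $V\ni q$ such that $\tilde P(q^w\in V)\le e^{-c/\e}$ for all small $\e$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:key}]
If $q$ is not balanced, there are no words near $q$, by Proposition~\ref{prop:cont}. Otherwise choose $r$ and $\dl$ whose term in \eqref{dual} exceeds $c$. Put $k^w=p^w$ in the first case and $k^w=k^\e$ in the second. In both cases $k^w\to k$ in $L^2$ as $w\to q$. The logarithm is Lipschitz away from zero, so \eqref{lik} and \eqref{ws} give
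\[
\e\log\frac{Q_r(w)}{\tilde P(w)}\ \ge\ \ip{q^w}{\log\frac{r^\e}{k^w+\dl}}\ \longrightarrow\ \ip{q}{\log\frac{r}{k+\dl}}>c
\qquad\text{as }w\to q.
\]
Hence $\tilde P(w)\le e^{-c/\e}Q_r(w)$ for all words near $q$. Sum over these words and use that $Q_r$ has total mass one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:up}]
On the closed set of balanced flows, \eqref{dual} expresses $J$ as a supremum of the functions $q\mapsto\ip{q}{\log(r/(p_{x^q}+\dl))}$. These are continuous by \eqref{ws} and Proposition~\ref{prop:cont}. So $\{J\le c\}$ is closed in $\Ga$, hence compact. By Proposition~\ref{prop:I}, its image under $q\mapsto x^q$ is $\{I\le c\}$, which is therefore compact.

Let $c<\inf_FI$. Every $q\in\Ga$ has an open neighborhood $V$ with
\[
P(X^w\in F,\ q^w\in V)\le e^{-c/\e}\qquad\text{for all small }\e.
\]
If $x^q\in F$, this follows from Lemma~\ref{lem:key}, since $J(q)\ge I(x^q)>c$. If $x^q\notin F$, then $X^w\notin F$ for all words near $q$, by Proposition~\ref{prop:cont}. Finitely many such neighborhoods cover $\Ga$, so $\limsup\e\log\PP(X^\e\in F)\le-c$. Let $c\uparrow\inf_FI$.
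\end{proof}

\section{Large deviations lower bound}\label{sec:low}
\begin{prop}\label{prop:low}
Under (A1) and (A2), for every open $G\subset C_{x_0}$ and every regular $\phi\in G$,
\[
\liminf_{\e\to0}\e\log\PP(X^\e\in G)\ge-I(\phi).
\]
\end{prop}

We will compare $P$ with $Q_{\hat q}$ for a nearly optimal flow $q$. The law of large numbers for $Q_{\hat q}$ follows from Lemma~\ref{lem:key}.

\begin{lem}\label{lem:lln}
Let $q$ be a balanced flow such that $\hat q_t$ is irreducible for a.e.\ $t$. Then $Q_{\hat q}(q^w\in V)\to1$ as $\e\to0$, for every open set $V\ni q$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
Suppose $H(q'|\hat q)=0$. Then $q'$ is balanced and $q'_t=[q'_t]_1\otimes\hat q_t$ for a.e.\ $t$. So $[q'_t]_1$ is invariant for $\hat q_t$, as is $[q_t]_1$. An irreducible matrix has only one invariant law, so $q'=q$. Thus $H(q'|\hat q)>0$ at every point $q'$ of the compact set $\Ga\setminus V$. By Lemma~\ref{lem:key}, each such point has a neighborhood whose $Q_{\hat q}$-probability tends to zero, and finitely many of these cover $\Ga\setminus V$.
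\end{proof}

\subsection{Construction of a near optimal flow}
Let $\phi\in G$ be regular. We may assume $I(\phi)<\infty$, and we fix $c>I(\phi)$. Let $E\subset S\times S$ be the common set of positive entries of the matrices $p_{\phi(t)}$, among which is $p_{x_0}$. By continuity and compactness, the entries of $p_x$ in $E$ are bounded away from zero for $x$ in some open set $O\supset\phi([0,T])$.

By Proposition~\ref{prop:I} there is a flow $q^0$ with $x^{q^0}=\phi$ and $J(q^0)=I(\phi)$. Since $J(q^0)$ is finite, $q^0$ is balanced and vanishes off $E$. Let $\pi$ be the invariant law of $p_{x_0}$, which is strictly positive, and put
\[
q^\dl_t=(1-\dl)\,q^0_t+\dl\,\pi\otimes p_{x_0},\qquad 0<\dl<1.
\]
This flow is balanced, vanishes off $E$, and is bounded away from zero on $E$. As $\dl\to0$, Proposition~\ref{prop:cont} gives $x^{q^\dl}\to\phi$. Also $J(q^\dl)\to J(q^0)$ by bounded convergence, because
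\[
R(\ga\,\|\,[\ga]_1\otimes p_x)=\sum_E\ga\log\ga-\sum_S[\ga]_1\log[\ga]_1-\sum_E\ga\log p_x
\]
is bounded and continuous in $(\ga,x)\in\CP(E)\times O$. So we can fix $q=q^\dl$ with
\begin{equation}\label{near}
x^q\in G,\qquad x^q([0,T])\subset O,\qquad J(q)<c.
\end{equation}
The kernel $r=\hat q$ also vanishes off $E$ and is bounded away from zero on $E$. In particular $r_t$ is irreducible, because $p_{x_0}$ is.

\subsection{Convergence of the likelihood ratio}
\begin{proof}[Proof of Proposition \ref{prop:low}]
A word with $Q_r(w)>0$ makes only transitions in $E$. If such words satisfy $w\to q$, then $X^w$ eventually stays in $O$, so both $r^\e$ and $p^w$ are bounded away from zero on $E$. By \eqref{lik}, \eqref{ws} and Proposition~\ref{prop:cont},
\[
\e\log\frac{Q_r(w)}{P(w)}=\ip{q^w}{\mathbf 1_E\log\frac{r^\e}{p^w}}\ \longrightarrow\ \ip{q}{\mathbf 1_E\log\frac{r}{p_{x^q}}}=J(q)<c.
\]
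Hence $P(w)\ge e^{-c/\e}Q_r(w)$ for all words near $q$, the case $Q_r(w)=0$ being trivial. By \eqref{near} and Proposition~\ref{prop:cont}, also $X^w\in G$ for all words near $q$. Summing, we obtain an open set $V\ni q$ such that
\[
\PP(X^\e\in G)\ge e^{-c/\e}\,Q_r(q^w\in V)\qquad\text{for all small }\e.
\]
The last factor tends to one by Lemma~\ref{lem:lln}. Let $c\downarrow I(\phi)$.
\end{proof}

Propositions \ref{prop:up} and \ref{prop:low} together prove Theorem~\ref{thm:main}.

\section{Conclusions and Discussion}
Theorem~\ref{thm:main} follows from the identity \eqref{lik}, the weak compactness of $\Ga$, and two applications of Lemma~\ref{lem:key}. The recursion enters only through Gronwall's inequality, and irreducibility is used only for the lower bound. The rate function carries no algebraic constraint involving $p_x$: along an unlikely path, the occupation law of the noise is invariant for the tilted matrix $\hat q_t$, which is what $[\ga]_1=[\ga]_2$ expresses. We claim no lower bound at paths along which a transition appears or disappears. Appendix B shows that the behavior there can depend on the arithmetic of the step size.

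\section{Appendix}
In both examples $m=2$, $T=1$, $x_0=0$, and all entries of $\rho^2$ are equal. We label the two values of $\Phi_n$ by $\pm1$ and take $\Phi_0=1$ and $U(X_n,Z_n)=\Phi_n$. Here $d=1$, but idle coordinates may be added. Both examples satisfy (A1) and (A2).

\subsection{The algebraic constraint must be removed}
Let all entries of $\rho^1_x$ equal $1/2$, so that (A3) holds too. All entries of $p_x$ are then equal, and either form of the constraint in Remark~\ref{rem:corr}(i) forces $\mu$ to be uniform. The constrained local rate function is therefore infinite for $\beta\ne0$, and the resulting action is infinite on the closed set $\{\phi:\phi(1)\ge1\}$. But $\PP(X^\e(1)\ge1)=2^{-(N-1)}$, so $\e\log\PP(X^\e(1)\ge1)\to-\log2$. The upper bound with the constrained rate function fails.

\subsection{Assumption (A3) cannot be omitted}
Let
\[
\rho^1_x(-1,\pm1)=\tfrac12,\qquad \rho^1_x(1,1)=1-\rho^1_x(1,-1)=\min\big\{|x-\tfrac12|,\tfrac12\big\}.
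\]
These matrices are Lipschitz in $x$, irreducible and aperiodic. The iterates move on $\e\mathbb Z$ by steps $\pm\e$.

Suppose $N\ge4$ is even, so that $1/2\in\e\mathbb Z$. A first visit to $1/2+2\e$ requires $X_n=1/2$ and $\Phi_n=\Phi_{n+1}=1$ for some $n$, which has probability zero. Hence $\PP(X^\e(1)>3/4)=0$.

Suppose $N$ is odd. The integers $|2n-N|$, $0\le n<N$, are positive and take each value at most twice, so the $\ell$-th smallest is at least $\ell/2$. Hence
\[
\PP(X^\e(1)\ge1)\ \ge\ \PP(\Phi_1=\dots=\Phi_N=1)=\prod_{n=0}^{N-1}\frac{|2n-N|}{2N}\ \ge\ \frac{N!}{(4N)^N}\ \ge\ (4e)^{-N}.
\]

Assume that a large deviations principle held with some rate function. By the even case and the lower bound, this function would be infinite on the open set $\{\phi(1)>3/4\}$. The upper bound on the closed subset $\{\phi(1)\ge1\}$ would then give $\e\log\PP(X^\e(1)\ge1)\to-\infty$, contradicting the odd case.

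\end{document}
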